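\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alg}{Algorithm}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\umin}{\underline{u}}
\newcommand{\umax}{\overline{u}}

\title{Too Many Walkers:\\ Continuous-Time Substochastic Monte Carlo on the Spike}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jarret and Lackey predicted that Substochastic Monte Carlo (SSMC) would cross energy barriers of the kind that quantum annealing crosses. We determine when it does so for the standard example, the Hamming weight on $n$ bits with a spike of height $h$ and width $w$ near weight $n/4$. The answer depends on the number $N$ of walkers, and adding walkers can slow the algorithm exponentially. Our results concern SSMC in continuous time, with single-bit flips and with death rates measured from the best current walker.

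We show that (1) the running time under the best schedule is $\exp(\Theta(\min\{N,h,w\}))$ up to factors polynomial in $n$ and $N$, and the lower bound holds even for schedules that watch the population; (2) if $h$ and $w$ are positive powers of $n$ and $N\ge2$ is polynomially bounded, then the best schedule takes polynomial time exactly when $N=O(\log n)$, and the linear schedule exactly when $N=O(1)$; and (3) if the spike is replaced by a plateau of width $w$, then under every schedule either the population or the time must be $e^{\Omega(w)}/\mathrm{poly}(n)$. Quantum annealing is known to take polynomial time on the spike when $hw=o(\sqrt n)$, and on the plateau when $w=o(n^{1/4})$.
\end{abstract}

\section{Introduction}

In 2002, Farhi, Goldstone and Gutmann added a tall, thin spike to the Hamming weight and obtained a cost function that stops simulated annealing but not quantum annealing (QA) \cite{FGG}. The example has since been the usual test of a classical algorithm's ability to imitate tunneling. For a spike of height $n^\alpha$ and width $n^\zeta$ with $\alpha+\zeta<1/2$, Reichardt showed that QA takes polynomial time \cite{Rei}, and Crosson and Harrow showed the same for path-integral Monte Carlo \cite{CH}. Later extensions include \cite{Ber,BBA}.

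Substochastic Monte Carlo (SSMC) is a population algorithm driven by the same Hamiltonian as QA \cite{JJL,JL}. Jarret and Lackey proved that it descends against an entropic bias. They closed their paper by predicting that it also crosses the barriers of \cite{CH}: a few walkers should get through, and the rest should follow by dying and jumping to them \cite[Section 6]{JL}. They left the analysis open. Obstructions to SSMC on other cost functions appear in \cite{JJL,BDJM}, and Bringewatt, Dorland, Jordan and Mink also found numerically that it does much worse than QA on a spike \cite{BDJM}. Oracle lower bounds such as \cite{GHV} apply to all classical algorithms, and so say nothing about this classically easy problem. We know of no earlier proof that SSMC fails, or succeeds, on the spike.

In this paper we prove both, in complementary regimes. There are two ways across. One walker can make about $\min\{h,w\}$ lucky steps, or all $N$ walkers can step onto the spike together, after which none of them is at a disadvantage. For continuous-time SSMC we show that (1) no schedule does better than the cheaper of these two routes, up to polynomial factors and the constant in the exponent; (2) a monotone schedule pays a further factor $\log h$ in the exponent when the population is small; (3) two walkers and the linear schedule cross every spike of polynomial height in polynomial time; and (4) no population size allows a wide plateau to be crossed quickly. Thus the prediction of \cite{JL} holds for bounded populations and for spikes of bounded width. It fails on wide, tall spikes once the population is polynomially large. We do not treat implementations that take large discrete time steps, and we have not tried to optimize constants.

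The second route is familiar from evolutionary computation. Comma strategies leave the local optimum of the \textsc{Cliff} function when all offspring jump off it at once, which favors logarithmic populations \cite{JS,HS}. Population genetics likewise distinguishes crossing a valley by fixation from crossing it by a lucky lineage \cite{WDFF}. Our upper bounds adapt these ideas. Our lower bounds use exponential potentials, in the spirit of negative drift theorems for populations \cite{Leh}. The added difficulty is that a schedule may switch selection on and off at will, so a potential must decrease under flips and under deaths separately.

Section~\ref{sec:ssmc} defines the process. Section~\ref{sec:front} constructs a potential that tracks the leading walker. Section~\ref{sec:slow} proves the lower bounds and compares them with QA. Section~\ref{sec:small} gives the upper bounds.

\section{Substochastic Monte Carlo}\label{sec:ssmc}

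Let $L$ be the combinatorial Laplacian of the hypercube $\{0,1\}^n$, and let $W$ be a cost function that depends only on the Hamming weight $|x|$. SSMC for $H(t)=a(t)L+b(t)W$ is the following process. It is the small-step limit of the simulation in \cite[Sections 4 and 6]{JL}.

\begin{alg}\label{alg:ssmc}
Place $N\ge2$ walkers $\xi_1,\dots,\xi_N$ independently and uniformly on the hypercube. Each walker flips each of its bits at rate $a(t)$. Walker $i$ dies at rate $b(t)D_i$, where
\[
  D_i=W(\xi_i)-\min_j W(\xi_j),
\]
and then jumps to the site of one of the other $N-1$ walkers, chosen uniformly.
\end{alg}

A \emph{schedule} is a pair of predictable processes $a(t),b(t)\in[0,1]$. It may therefore depend on $W$ and on the whole history of the population. A deterministic schedule is \emph{monotone} if $a$ is nonincreasing and $b$ is nondecreasing. The \emph{linear} schedule of length $T$ has $a=1-t/T$ and $b=t/T$.

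Fix integers $k$ and $w\ge2$ with $k-w\ge n/5$ and $k+1\le 3n/10$. The \emph{window} is the set of $x$ with $k-w<|x|\le k$. Any window of width $o(n)$ centered at $n/4$ is allowed for large $n$. For an integer $h\ge2$, the \emph{spike} is
\[
  W(x)=\begin{cases}|x|+h & \text{if $x$ is in the window,}\\ |x| &\text{otherwise.}\end{cases}
\]
The algorithm \emph{succeeds by time $T$} if some walker has visited $0^n$ by then. Throughout, $c$ and $C$ are positive absolute constants.

Write $u_i=|\xi_i|-k$, $\umin=\min_i u_i$ and $\umax=\max_i u_i$. Walkers with $u_i=\umin$ form the \emph{front}. Our lower bounds stop the process before $\umin$ reaches $-w$, so we call a walker \emph{inside} if $u_i\le0$ and \emph{outside} otherwise. A death can neither lower $\umin$ nor raise $\umax$.

The drift of a function $f$ of the configuration is $na(t)\cM f+b(t)\cS f$. Under $\cM$, each $u_i$ decreases by one at rate $q_i=(k+u_i)/n$ and increases by one at rate $1-q_i$. The death part is
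\[
  \cS f=\frac1{N-1}\sum_{i,j}D_i\,\bigl(f(\xi^{i\to j})-f(\xi)\bigr),
\]
where $\xi^{i\to j}$ is the configuration after walker $i$ jumps to walker $j$. The terms with $i=j$ vanish. Put $\nu=N/(N-1)$ and $\beta=\frac1N\sum_iD_i$.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item For any function $F$, $\ \cS\sum_iF(u_i)=\nu\sum_i(\beta-D_i)F(u_i)$.
\item Let $\Theta=\prod_r f_r^{\alpha_r}$, where $f_r>0$, $\alpha_r\ge0$ and $\sum_r\alpha_r\le1$. Then $\cM\Theta/\Theta\le\sum_r\alpha_r\,\cM f_r/f_r$, and likewise for $\cS$.
\item Consider a sequence of disjoint time intervals, bounded by stopping times, each of which begins at a flip. Suppose $\Theta>0$ has nonpositive drift during each of them. The probability that, in some interval beginning by time $T$, $\Theta$ reaches $\Lambda$ times its value at the start of that interval is at most $NnT/\Lambda$. The value at the end of the interval is included.
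\end{enumerate}
\end{lemma}
\begin{proof}
The first part follows by summing over $j$. The second is the inequality $\prod_rx_r^{\alpha_r}-1\le\sum_r\alpha_r(x_r-1)$, applied to the factors $x_r$ by which a transition multiplies the $f_r$. For the third, the maximal inequality for nonnegative supermartingales bounds the conditional probability for each interval by $1/\Lambda$, and the expected number of flips by time $T$ is at most $NnT$.
\end{proof}

We call the start \emph{good} if every initial weight exceeds $0.31n$. By Hoeffding's inequality, this fails with probability at most $Ne^{-n/14}$.

\section{The front}\label{sec:front}

Flips push each walker toward weight $n/2$, so the sum $\sum_i(2/3)^{u_i}$ tends to decrease under flips. Deaths, however, can multiply the leading walkers very quickly. We cancel this effect by dividing by a much flatter sum. Let
\[
  z_i=1.01^{-u_i},\qquad Z=\sum_iz_i,\qquad p_i=\frac{z_i}{Z},\qquad
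  \Phi=\frac1Z\sum_i(2/3)^{u_i}=\sum_ip_i\kappa^{-u_i},
\]
where $\kappa=150/101$ lies between $e^{1/3}$ and $e^{1/2}$. A walker in the front has $p_i\ge1/N$, so
\begin{equation}\label{eq:phi}
  \kappa^{-\umin}/N\le\Phi\le\kappa^{-\umin}.
\end{equation}

\begin{lemma}\label{lem:front}
\begin{enumerate}
\item If $k+\umin\le0.31n$ and $100N\le(3/2)^{n/50}$, then $\cM\Phi\le-\Phi/25$.
\item Suppose the death rates split as $D_i=D_i'+D_i''$, where both parts are nonnegative, $D_i'$ is a nonincreasing function of $u_i$, and $D_i''=0$ in the front. Then $\cS\Phi\le4\Phi\sum_ip_iD_i''$.
\item For the spike, $\cS\Phi\le404\,\Phi\ln N$ whenever $\umin>-w$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, let $r_i=(2/3)^{u_i}/\sum_j(2/3)^{u_j}$. A downward flip of walker $i$ multiplies $\Phi$ by at most $1+r_i/2$. An upward flip multiplies it by
\[
  \frac{1-r_i/3}{1-p_i/101}\le1-\frac{r_i}3+\frac{p_i}{100}.
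\]
Hence $\cM\Phi/\Phi\le\sum_ir_i(\frac56q_i-\frac13)+\frac1{100}$. The bracket is at most $-1/18$ when $q_i\le1/3$, and it is always at most $1/2$. Walkers with $q_i>1/3$ are more than $n/50$ behind the front, so their $r_i$ sum to at most $1/100$. This gives $\cM\Phi/\Phi\le-\frac1{18}+\frac1{180}+\frac1{100}=-\frac1{25}$.

For part 2, let $\phi_i=z_i(\kappa^{-u_i}-\Phi)$. These numbers sum to zero. They are nonnegative for $u_i$ below some threshold and nonpositive above it. Consequently,
\begin{equation}\label{eq:rearrange}
  \sum_ig_i\phi_i\le0\quad\text{whenever $g_i$ is a nondecreasing function of $u_i$.}
\end{equation}
When walker $i$ jumps to walker $j$, $\Phi$ changes by exactly $(\phi_j-\phi_i)/(Z-z_i+z_j)$. Therefore
\[
  (N-1)\,\cS\Phi=\sum_iD_i\sum_j\frac{\phi_j}{Z-z_i+z_j}-\sum_iD_i\omega_i\phi_i,
  \qquad \omega_i=\sum_j\frac1{Z-z_i+z_j}.
\]
Each inner sum in the first term is nonpositive by \eqref{eq:rearrange}. Since $\omega_i$ is a positive nonincreasing function of $u_i$, \eqref{eq:rearrange} also gives $-\sum_iD_i'\omega_i\phi_i\le0$. If $D_i''>0$, then walker $i$ is not in the front, so $z_i\le Z/2$ and $\omega_i\le2N/Z$. Using $-\phi_i\le z_i\Phi$, we obtain $(N-1)\cS\Phi\le2N\Phi\sum_ip_iD_i''$.

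For part 3, let $v=\min_jW(\xi_j)-k$, and note that $v\ge\umin$. An outside walker has $D_i=u_i-v\le u_i-\umin$, and we set $D_i'=0$. An inside walker has $D_i=(h+\umin-v)+(u_i-\umin)$. We take the first bracket as $D_i'$. It is the same for all inside walkers, and it is nonnegative because it is the death rate of the front. Thus part 2 applies with $D_i''\le u_i-\umin$. Finally, $p_i\le1.01^{-(u_i-\umin)}$ implies
\[
  \sum_ip_i(u_i-\umin)\le101\sum_ip_i\ln\frac1{p_i}\le101\ln N.\qedhere
\]
\end{proof}

Informally, deaths advance the front only through cost differences within distance $O(\log N)$ of it. Killing walkers far behind does not help, however quickly it is done.

\section{Slowdowns}\label{sec:slow}

\subsection{The plateau}

We begin with a barrier that offers no reward for moving forward. The simplest is the \emph{plateau} of \cite{MAL}, for which $W=k$ in the window and $W=|x|$ elsewhere. In this subsection only, we also allow the death rates $D_i=W(\xi_i)-E(t)$ for any predictable $E(t)$ between $0$ and $\min_jW(\xi_j)$. The choice $E=0$ is the Fleming--Viot process of \cite[Section 2]{JL}.

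\begin{theorem}\label{thm:plateau}
Let $W$ be a function of the weight with values in $[0,B]$ that is nonincreasing in the weight on the window. For every $N\ge2$ and every schedule, the probability of success by time $T$ is at most
\[
  CN^2(n+B)(1+T)\,e^{-cw}.
\]
\end{theorem}
\begin{proof}
Put $\gamma=4BN\cdot1.01^{-w/2}$. We may assume that $\gamma T\le1$ and $100N\le(3/2)^{n/50}$, since otherwise the bound exceeds one for suitable constants. Assume also a good start.

Consider the intervals, up to time $T$ and up to the first visit of $\umin$ to $-w$, during which $-w<\umin\le-\lceil w/2\rceil$. Each begins at a flip, with $\umin=-\lceil w/2\rceil$. Apply Lemma~\ref{lem:front} with $D_i'=D_i$ for inside walkers and $D_i''=D_i$ for outside walkers. An outside walker has $p_i\le1.01^{-w/2}$, so $\cS\Phi\le\gamma\Phi$. Also $\cM\Phi\le0$. Hence $e^{-\gamma t}\Phi$ has nonpositive drift. By \eqref{eq:phi}, it must grow by a factor of at least $\kappa^{\lfloor w/2\rfloor}/(eN)$ for $\umin$ to reach $-w$. Lemma~\ref{lem:tools} now bounds the probability of success by $Ne^{-n/14}+eN^2nT\kappa^{-\lfloor w/2\rfloor}$.
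\end{proof}

\subsection{The spike}

The spike is more delicate, because its top slopes toward the minimum. A population that is entirely inside simply slides across. We must show that inside walkers remain at a disadvantage. They could lose that disadvantage in two ways: they could become too numerous, or the outside walkers could retreat so far that their cost exceeds the height of the spike.

Let $K=10^4$. Suppose that $N\ge K$ and that $m$ is an integer with
\begin{equation}\label{eq:m}
  K\ln N\le m\le\frac{\min\{h,w\}}{1000K}.
\end{equation}
Put $R=Km$, so that $R\le h/1000$. Since $w\le n/10$, we also have $k+2m\le0.31n$ and $100N\le(3/2)^{n/50}$. Let $X$ be the number of inside walkers, and let $\tau$ be the first time at which one of the following holds:
\[
  \text{(A)}\ \ \umin\le-m,\qquad\quad
  \text{(B)}\ \ X>0.9N,\qquad\quad
  \text{(C)}\ \ X\ge1\text{ and }\umax\ge2R.
\]
Success by time $T$ requires $\tau\le T$.

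Suppose that $X\ge1$ at some time before $\tau$. Then there are outside walkers, and they all have $1\le W-k<2R$. Inside walkers have $h-m<W-k\le h$. It follows that
\begin{equation}\label{eq:rates}
  D_i\le2R\ \text{ outside},\qquad 0.99h\le D_i\le h\ \text{ inside},\qquad\beta\le0.91h.
\end{equation}

\begin{lemma}\label{lem:three}
Given a good start, under every schedule, the probabilities that $\tau\le T$ and that (A), (B) or (C) holds at time $\tau$ are respectively at most
\[
  NnT\,(2/3)^m,\qquad(100nT+1)\,e^{-N/200},\qquad N^3nT\,e^{-m/3}.
\]
\end{lemma}
\begin{proof}
All drifts below are computed before $\tau$.

\medskip\noindent\emph{Event (A).} Let $F$ be the sum of $(2/3)^{u_i}$ over the inside walkers. By Lemma~\ref{lem:tools} and \eqref{eq:rates}, $\cS F\le0$. An inside walker has $q_i\le0.3$ and so contributes nonpositively to $\cM F$. An outside walker contributes at most one. Since $F=0$ initially, its expectation at time $\min\{\tau,T\}$ is at most $NnT$. On (A) we have $F\ge(3/2)^m$, and Markov's inequality gives the first bound.

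\medskip\noindent\emph{Event (B).} Consider a reference walk on the integers that steps up at rate $0.7$ and down at rate $0.3$. Let $\sigma(u,s)$ be the probability that, started at $u$, it stays at or below $0$ for time $s$. Then $\sigma$ is nonincreasing in $u$ and vanishes for $u\ge1$. For $u\le0$,
\[
  \partial_s\sigma(u,s)=0.7\,\sigma(u+1,s)+0.3\,\sigma(u-1,s)-\sigma(u,s).
\]
Also $\int_0^\infty\sigma(0,s)\,ds=2.5$, the mean time the walk takes to go from $0$ to $1$.

Let $A(t)=n\int_0^ta\le nT$. Fix a target value $A_*>0$, and put $\delta=1/20$. While $A(t)\le A_*$, define
\[
  s=A_*-A(t),\qquad\sigma_i=\sigma(u_i,s),\qquad\Pi=\prod_i(1+\delta\sigma_i).
\]
Let $\bar\sigma$ be the mean of the $\sigma_i$. If $X=0$ then $\cS\Pi=0$. Otherwise, by \eqref{eq:rates},
\[
  \frac{\cS\Pi}{\Pi}=\nu\delta\sum_iD_i\,\frac{\bar\sigma-\sigma_i}{1+\delta\sigma_i}
  \le\nu\delta N\bar\sigma\Bigl(0.91h-\frac{0.99h}{1.05}\Bigr)\le0.
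\]
Next consider flips together with the change of $s$. The contribution of an inside walker to the drift of $\Pi$ is a nonnegative multiple of
\[
  (q_i-0.3)\bigl(\sigma(u_i-1,s)-\sigma(u_i+1,s)\bigr)\le0.
\]
An outside walker contributes only if $u_i=1$, and then at most $na\cdot0.3\,\delta\,\sigma(0,s)\,\Pi$. Hence
\[
  \Pi\cdot\exp\Bigl(-0.3\,\delta N\int_s^{A_*}\sigma(0,s')\,ds'\Bigr)
\]
is a supermartingale that starts at one. The exponential factor is at least $e^{-0.75\delta N}$.

If (B) occurs while $0\le s\le0.01$, then every inside walker has $\sigma_i\ge e^{-0.01}\ge0.99$, and so $\Pi\ge1.0495^{0.9N}$. By the maximal inequality, this has probability at most
\[
  \exp\bigl(N(0.0375-0.9\ln1.0495)\bigr)\le e^{-N/200}.
\]
A union bound over $A_*=0.01,0.02,\dots$ gives the second bound.

\medskip\noindent\emph{Event (C).} Call a configuration \emph{stretched} if $\umin\le2m$ and $\umax\ge R$. The initial configuration is not stretched. A stretched period begins at a flip, and at that moment either $\umin=2m$ or $\umax=R$. Event (C) can occur only later in such a period. Call a walker \emph{near} if $1\le u_i\le2m$, and define
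\[
  \Psi=\sum_ie^{-u_i},\qquad Y=\sum_i\min\{1,e^{u_i-2R}\},\qquad G=1+\#\{\text{near walkers}\},
\]
\[
  \Theta=\Phi^{1/2}\bigl(\Psi\,Y^{1/20}G^{-4}\bigr)^{1/400}.
\]
We claim that $\cM\Theta\le0$ and $\cS\Theta\le0$ in stretched configurations. In both cases we apply part 2 of Lemma~\ref{lem:tools} to $\Phi$, $\Psi$, $Y$ and $1/G$.

A flip multiplies one term of $\Psi$ or $Y$ by at most $e$, so $\cM\Psi\le2\Psi$ and $\cM Y\le2Y$. Flips decrease $G$ at rate at most $G-1$, and each decrease multiplies $1/G$ by $1+1/(G-1)$. Thus $\cM(1/G)\le1/G$. With Lemma~\ref{lem:front},
\[
  \frac{\cM\Theta}{\Theta}\le-\frac1{50}+\frac{2+0.1+4}{400}<0.
\]

For deaths, Lemma~\ref{lem:front} gives
\[
  \frac{\cS\Theta}{\Theta}\le202\ln N+\frac{J}{400},\qquad
  J=\frac{\cS\Psi}{\Psi}+\frac{\cS Y}{20Y}+4G\,\cS(1/G).
\]
Since $R\ge10^8\ln N$, it suffices to show that $J\le-R/200$. Note that $1\le\nu\le1.01$.

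Suppose first that there is a near walker. Every walker has $W>k$, so near walkers have $D_i\le2m$. Deaths therefore decrease $G$ at rate at most $2m(G-1)$. They increase it at rate
\[
  \frac{G-1}{N-1}\sum_{i\text{ not near}}D_i\ \ge\ (G-1)\max\{0,\beta-2m\}.
\]
An increase multiplies $1/G$ by $1-1/(G+1)$, and $(G-1)/(G+1)\ge1/3$. Hence $G\,\cS(1/G)\le3m-\beta/3$. Next, $Y\ge e^{-R}$, while the walkers with $u_i<R/2$ contribute at most $Ne^{-3R/2}\le e^{-R}/2$ to $Y$. The other walkers have $D_i\ge R/2-2m\ge0.4R$. By Lemma~\ref{lem:tools}, $\cS Y/Y\le\nu(\beta-R/5)$ and $\cS\Psi/\Psi\le\nu\beta$. Altogether,
\[
  J\le\Bigl(1.05\nu-\frac43\Bigr)\beta+12m-\frac R{100}\le-\frac R{200}.
\]

Suppose instead that there is no near walker. Then deaths do not change $G$. Since $\umin\le2m$, there is an inside walker, so \eqref{eq:rates} applies and $\Psi\ge1$. Outside walkers contribute at most $Ne^{-2m}\le0.01$ to $\Psi$. The mean of $D_i$ with weights $e^{-u_i}$ is thus at least $0.98h$, and
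\[
  J\le\nu(0.91-0.98)h+\frac{0.91\,\nu h}{20}\le-0.02h\le-\frac R{200}.
\]
This proves the claim.

It remains to compare values of $\Theta$, using \eqref{eq:phi}. If a stretched period begins with $\umin=2m$, then $\Phi\le e^{-2m/3}$ and $\Psi,Y\le N$. If it begins before $\tau$ with $\umax=R$, then $\Phi\le e^{m/2}$, $\Psi\le Ne^m$ and $Y\le Ne^{-R}$. In both cases $\Theta\le Ne^{-m/3}$. When (C) holds, we have $\Phi\ge1/N$, $\Psi\ge1$, $Y\ge1$ and $G\le N$, so $\Theta\ge1/N$. Part 3 of Lemma~\ref{lem:tools} gives the third bound.
\end{proof}

\begin{theorem}\label{thm:spike}
On the spike, for every $N\ge2$ and every schedule, the probability that Algorithm~\ref{alg:ssmc} succeeds by time $T$ is at most
\[
  CN^3(1+nT)\exp\bigl(-c\min\{N,h,w\}\bigr).
\]
\end{theorem}
\begin{proof}
Take $m=\lfloor\min\{h,w\}/1000K\rfloor$. If $N<K$ or $m<K\ln N$, then for small $c$ we have $\exp(c\min\{N,h,w\})\le eN$, and there is nothing to prove. Otherwise, add the three bounds of Lemma~\ref{lem:three} to the probability $Ne^{-n/14}$ of a bad start.
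\end{proof}

The takeover described in \cite{JL} can begin only after some walker has gone deep into the spike. Until then, the outside walkers kill off the very walkers that are trying to cross. A larger population makes it less likely that this opposition ever disappears.

\subsection{Monotone schedules}

A monotone schedule needs strong selection to reach the spike, and cannot weaken it afterwards. This makes it much more expensive for the whole population to enter.

\begin{theorem}\label{thm:monotone}
On the spike, for every $N\ge2$ and every monotone schedule, the probability that Algorithm~\ref{alg:ssmc} succeeds by time $T$ is at most
\[
  CN^3h(1+nT)\exp\bigl(-c\min\{N\ln h,\ h^{1/4},\ w\}\bigr).
\]
\end{theorem}
\begin{proof}
For $N>h^{1/4}$ this follows from Theorem~\ref{thm:spike}, so let $N\le h^{1/4}$. Take $m=\lfloor\min\{\sqrt h,w\}/1000K\rfloor$. The bound is trivial if $N<K$, if $m<K\ln N$, or if $h$ is below any given constant. We may thus assume \eqref{eq:m}, $N\ge K$, and a good start. We keep the bounds of Lemma~\ref{lem:three} for (A) and (C), and improve the one for (B).

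Let $\lambda=10100\ln N$. By monotonicity, there is a time $t_0$ with $\lambda b\le na$ before $t_0$ and $\lambda b\ge na$ after it. Before $t_0$, Lemma~\ref{lem:front} shows that $\Phi$ has nonpositive drift while the weight of the front lies in $(k,0.31n]$. That range has length at least $n/100+1$. By \eqref{eq:phi} and Lemma~\ref{lem:tools}, the probability that any walker enters the window before $\min\{t_0,T\}$ is at most $N^2nTe^{-n/300}$.

After $t_0$, each new period with $X\ge1$ begins at a flip, with $X=1$. Before $\tau$, by \eqref{eq:rates}, $X$ increases at rate at most $naN+2RbX\le(\lambda N+2R)\,bX$. It decreases at rate at least $0.09hbX$, because a dying inside walker jumps outside with probability at least $0.1$. We have $R\le\sqrt h/1000$ and $N\le h^{1/4}$, so for large $h$ the ratio of these rates is at most $h^{-1/2}$. Hence $h^{X/2}$ has nonpositive drift. By Lemma~\ref{lem:tools}, these periods lead to (B) with probability at most $NnT\,h^{-(0.9N-1)/2}$. Adding the bounds proves the theorem.
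\end{proof}

\subsection{Quantum annealing}

For comparison, we recall why thin barriers do not stop QA. The following bound and its proof are due to Reichardt \cite{Rei}.

\begin{proposition}\label{prop:qa}
Let $W(x)=|x|+V(x)$, where $0\le V\le h$ and $V$ vanishes outside the window. For all $s\in[0,1]$, the spectral gap of $(1-s)L+sW$ is at least $2/\sqrt5-O(hw/\sqrt n)$.
\end{proposition}
\begin{proof}
Without $V$, the Hamiltonian is a sum of identical one-bit terms, with gap $\sqrt{s^2+4(1-s)^2}\ge2/\sqrt5$. The weight of its ground state is binomially distributed, and any binomial distribution on $\{0,\dots,n\}$ gives each weight in the window probability $O(1/\sqrt n)$. Adding $sV$ thus raises the lowest eigenvalue by $O(hw/\sqrt n)$, and it does not lower the second.
\end{proof}

By the adiabatic theorem \cite{JRS}, QA with the linear schedule takes polynomial time when $hw=o(\sqrt n)$. Take, for example, $h=w=\lceil n^{0.24}\rceil$. On the spike, SSMC with $N\ge n^{0.24}$ walkers needs $\max\{N,T\}\ge\exp(\Omega(n^{0.24}))$ to succeed with probability $1/2$, whatever its schedule. On the plateau of the same width, this holds for every $N\ge2$.

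\section{Crossing with few walkers}\label{sec:small}

We now show that both routes across the spike are available. The first step is a form of the gradient descent of \cite[Section 6]{JL}.

Call the population \emph{settled} if every $D_i$ is zero, and call a flip \emph{clean} if the population is settled just before it. The population is \emph{stuck} if every walker has weight $k+1$. It is \emph{terminal} if it is stuck or if every walker is at $0^n$. It is \emph{past the edge} if $\min_iW(\xi_i)\le k$, or if all walkers have the same weight and this weight is at most $k-1$. Put
\[
  M=10Nn^2,\qquad a_0=\frac1{1000N^3nM}.
\]

\begin{lemma}\label{lem:descent}
Run Algorithm~\ref{alg:ssmc} on the spike, from any configuration, with $a_0\le a\le2a_0$ and $b\ge1/2$. With probability at least $7/8$, the next $3M$ flips are clean, and the population is terminal just before the $M$th flip and before each later one of them. If the starting configuration is past the edge, then on this event the population is at $0^n$ at those moments.
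\end{lemma}
\begin{proof}
Between flips, walkers of minimal cost never die. Until the population settles, their number increases at rate at least $b/(N-1)$, and at most $N-1$ increases are needed. Flips occur at rate $Nna$. Each flip is therefore unclean with conditional probability at most $4N^3na_0=1/(250M)$. All $3M$ flips are clean except with probability $0.012$.

A clean flip never raises $\min_iW(\xi_i)$, because $N\ge2$. In a settled population that is not terminal, some walker has weight other than $0$ and $k+1$. The next flip moves this walker down, and so lowers the minimum, with probability at least $1/(Nn)$. The minimum can be lowered at most $n$ times. While flips remain clean, the expected number of them before a terminal configuration is reached is thus at most $Nn^2$. The number is at least $M$ with probability at most $0.1$. A flip from a terminal configuration makes one walker strictly worse, so the population settles back to the same weight.

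For the last claim, a minimum of at most $k$ never rises to $k+1$ along clean flips. If instead all walkers have a common weight of at most $k-1$, then a flip produces a weight of at most $k$. Since $W$ is strictly increasing on the weights $0,\dots,k$, the population settles again at a common weight of at most $k-1$. In neither case does it become stuck.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $N\ge2$ and $\mu=\min\{N,h,w\}$. On the spike, Algorithm~\ref{alg:ssmc} succeeds with probability at least $1/2$
\begin{enumerate}
\item by time $(nN)^Ce^{C\mu}$, under a suitable deterministic schedule; and
\item under the linear schedule of any length $T\ge(nNh)^{C\mu}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\ell=\min\{h,w\}$. A stuck population gets past the edge if every walker makes two downward flips. It also does so if one walker makes $\ell+1$ downward flips, since the cost at weight $k-\ell$ is at most $k$. Choose the route with fewer flips, and let $j=\min\{2N,\ell+1\}=O(\mu)$ be their number. Along either route, a flip of a walker that is due to move is downward with probability at least $1/5$.

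For part 1, a \emph{descent} runs $(a,b)=(a_0,1)$ for time $2M/(Nna_0)$ and then $(a,b)=(0,1)$ for time $100N^2$. The number of flips is Poisson with mean $2M$, so it lies in $[M,3M]$ with probability at least $0.99$. The second stage leaves the population settled with probability at least $0.99$, since settling takes expected time at most $N^2$. By Lemma~\ref{lem:descent}, a descent ends in a terminal configuration with probability at least $3/4$. If it begins past the edge, it ends at $0^n$ with that probability.

A \emph{kick} runs $(a,b)=(1,0)$ for time $i/n$, where $i=2$ for the first route and $i=\ell+1$ for the second. During a kick the walkers are independent, and each makes exactly $i$ flips with probability $e^{-i}i^i/i!\ge e^{-i}$. A kick therefore takes a stuck population past the edge with probability at least $(5e)^{-j}$. From any configuration, the sequence descent, kick, descent visits $0^n$ with probability at least $\frac12(5e)^{-j}$. Repeat it $\lceil10(5e)^j\rceil$ times.

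For part 2, consider the part of the linear schedule in which $a_0\le a\le2a_0$. It contains a Poisson number of flips, with mean at least $Nna_0^2T$. For the analysis, freeze the rates at the end of this part. The total rate of flips and deaths is at most $3Nnh$, and a prescribed walker on the chosen route flips downward at rate at least $a_0n/5$. From a stuck population, the next $j$ events therefore follow the route with probability at least $(a_0/15Nh)^j$. Applying Lemma~\ref{lem:descent} before and after these events, we find that each block of $2M+j$ flips contains a visit to $0^n$ with conditional probability at least
\[
  \pi=\frac12\Bigl(\frac{a_0}{15Nh}\Bigr)^j.
\]
If $Nna_0^2T\ge20(2M+j)/\pi$, then with probability at least $0.9$ this part of the schedule contains at least $9/\pi$ complete blocks. The probability of success is then at least $0.9-e^{-9}$. The condition on $T$ holds once $T\ge(nNh)^{C\mu}$.
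\end{proof}

Theorems~\ref{thm:spike} and~\ref{thm:upper} show that the least time in which any schedule succeeds with probability $1/2$ is $\exp(\Theta(\min\{N,h,w\}))$, up to factors polynomial in $n$ and $N$. Together with Theorem~\ref{thm:monotone}, they give the following answer for barriers of polynomial size.

\begin{corollary}
Fix $\alpha>0$ and $0<\zeta<1$. Let $h=\lceil n^\alpha\rceil$ and $w=\lceil n^\zeta\rceil$, and let $2\le N\le n^{O(1)}$. On the spike, Algorithm~\ref{alg:ssmc} can succeed with probability $1/2$ in polynomial time
\begin{enumerate}
\item under some schedule if and only if $N=O(\log n)$; and
\item under the linear schedule if and only if $N=O(1)$.
\end{enumerate}
\end{corollary}

The corollary does not require $\alpha+\zeta<1/2$, so two walkers cross spikes far thicker than those covered by Proposition~\ref{prop:qa}. They do this by stepping onto the spike together and following its slope. Theorem~\ref{thm:plateau} shows that the slope is essential: when it is removed, the cost is exponential in the width for every population size.

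\end{document}
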